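# An Elementary Proof of the Linear Convergence of the Newton-CG Augmented Lagrangian Method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhao, Sun, and Toh on the local linear convergence of their augmented Lagrangian method for semidefinite programming (SDP). Under the primal generalized Slater condition, the extended strict constraint qualification, and Rockafellar's stopping criteria, we obtain their rate for the primal iterates. Under primal and dual nondegeneracy and one further stopping criterion, we obtain their estimate for the dual iterates. Strict complementarity is not assumed. The second order optimality theory and the strong regularity theorem behind the original proof are both replaced by one error bound, which follows from the Cauchy-Schwarz inequality in a few lines. Under the same Slater condition, we also reprove their characterization of the Lipschitz continuity of the solution mapping at the origin.

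**Keywords:** Semidefinite programming, Augmented Lagrangian, Error bound, Constraint qualification, Linear convergence.

## 1 Introduction

Denote by $\mathcal S^n$ the space of real symmetric matrices of order $n$, by $\mathcal S^n_+$ its positive semidefinite cone, and by $\Pi$ the metric projection onto $\mathcal S^n_+$. Given $C\in\mathcal S^n$, $b\in\Re^m$, and a linear map $\mathcal A:\mathcal S^n\to\Re^m$ with adjoint $\mathcal A^*$, put $S(y):=\mathcal A^*y-C$ and consider the pair of problems

$$(D)\quad \min\{b^{\mathrm T}y\mid S(y)\succeq 0\},\qquad\qquad (P)\quad \max\{\langle C,X\rangle\mid \mathcal A(X)=b,\ X\succeq0\}.$$

For $\sigma>0$, the augmented Lagrangian of $(D)$ is

$$L_\sigma(y,X)=b^{\mathrm T}y+\frac1{2\sigma}\big(\|\Pi(X-\sigma S(y))\|^2-\|X\|^2\big),\tag{1}$$

and the associated method is

$$y^{k+1}\approx\arg\min_y L_{\sigma_k}(y,X^k),\qquad X^{k+1}=\Pi(X^k-\sigma_kS(y^{k+1})).\tag{2}$$

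Zhao, Sun, and Toh [16] solved the inner problems in (2) by a semismooth Newton-CG method. Their main convergence result, [16, Theorem 4.2], gives a linear rate for $\{X^k\}$ under Slater conditions and an extended strict constraint qualification. It also gives an estimate for $\{y^k\}$ when both problems are nondegenerate.

The difficulty lies in showing that two solution mappings, $T_g^{-1}$ and $T_l^{-1}$, are Lipschitz continuous at the origin. Once this is known, the theory of Rockafellar [12, 13] applies. For $T_g^{-1}$, the proof in [16] passes from the constraint qualification to a second order sufficient condition, then to quadratic growth by a theorem of Bonnans and Shapiro [2, Theorem 3.137], and then to Lipschitz continuity by [13, Proposition 3]. For $T_l^{-1}$, it invokes the strong regularity theorem of Chan and Sun [3, Theorem 18].

Han, Sun, and Zhang [9] and Ding, Sun, and Zhang [5] later characterized the local form of the second property, isolated calmness, for wider classes of problems by second order variational analysis. More elementary error bounds were given by Ding and Udell [7], Liao, Ding, and Zheng [11], and Ding, Lu, and Yang [6]. These assume strict complementarity, which does not follow even from primal and dual nondegeneracy [1].

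In this paper, we use the constraint qualification directly. It says that every symmetric matrix is the sum of an element of the range of $\mathcal A^*$ and a certain tangent direction. Decomposing the members of a basis and their negatives in this way bounds each coordinate of $X-\overline X$, where $\overline X$ solves $(P)$. This gives an error bound on the whole cone (Lemma 2.2). One application of the bound handles $T_g^{-1}$, and two applications handle $T_l^{-1}$. No second order condition, derivative of $\Pi$, or perturbation theorem is needed. Apart from linear algebra and calculus, the proof of the convergence theorem quotes only the standard formulas for the tangent cone of $\mathcal S^n_+$ and the gradient of $\|\Pi(\cdot)\|^2$.

Several ingredients have earlier sources. Lemma 2.1 is a form of the square root bound on the distance to a face of $\mathcal S^n_+$, which goes back at least to Sturm [14]; see also [4, 6, 7, 11]. Multipliers of maximum rank were used to study quadratic growth by Zheng and Ding [17]. Jiang [10, Example 4.4] verified isolated calmness for one $4\times4$ problem by combining $2\times2$ minors with the complementarity identity that we use in Proposition 2.4; for general nondegenerate problems, [10] relies on [3]. Sections 3 and 4 specialize Rockafellar's arguments, which we write out to keep the proof self-contained. Our contribution is the short passage from the constraint qualifications to the two Lipschitz properties, together with the converse argument in Section 5.

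The paper is arranged as follows. Section 2 proves the error bound and the two Lipschitz properties. Section 3 treats a single inner problem, and Section 4 proves the convergence theorem. Section 5, which is not needed for that theorem, recovers the full characterization in [16, Proposition 2.1]. We conclude in Section 6.

## 2 Preliminaries and an Error Bound

Matrices carry the trace inner product and the Frobenius norm, and product spaces carry the Euclidean norm. For $B,B'\succeq0$ we have $\langle B,B'\rangle\ge0$, with equality if and only if $BB'=0$. For $B\succeq0$, let $B^\dagger$ be its pseudo-inverse and $P_B$ the orthogonal projector onto $\ker B$. The tangent cone of $\mathcal S^n_+$ at $B$ and its lineality space are (see, e.g., [2])

$$\mathcal T(B)=\{Q\in\mathcal S^n\mid P_BQP_B\succeq0\},\qquad \operatorname{lin}\mathcal T(B)=\{Q\in\mathcal S^n\mid P_BQP_B=0\}.\tag{3}$$

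Let $\mathcal F_P$ be the feasible set of $(P)$. In the notation of [13, 16], the two solution mappings are

$$\begin{aligned}T_g^{-1}(U)&=\arg\max\{\langle C+U,X\rangle\mid X\in\mathcal F_P\},\\ T_l^{-1}(v,U)&=\{(y,X)\mid \mathcal A(X)+v=b,\ \ 0\preceq X\perp S(y)-U\succeq0\}.\end{aligned}\tag{4}$$

**Definition 1.** [12] A set-valued mapping $F$ is *Lipschitz continuous at the origin with modulus* $a\ge0$ if $F(0)$ is a singleton $\{\bar z\}$ and there is $\tau>0$ such that $\|z-\bar z\|\le a\|w\|$ for all $\|w\|\le\tau$ and all $z\in F(w)$.

As in [16], the generalized Slater condition for $(P)$ is a standing hypothesis.

**Assumption 1.** The map $\mathcal A$ is onto, and $\mathcal F_P$ contains a positive definite matrix $Z_0$.

Thus $\mathcal A^*$ is injective, and $\langle Z_0,S\rangle\ge\lambda_{\min}(Z_0)\|S\|$ for all $S\succeq0$.

If $(y,X)\in T_l^{-1}(0,U)$ and $S=S(y)-U$, then $C+U=\mathcal A^*y-S$, and so

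$$\langle C+U,X-Z\rangle=\langle S,Z\rangle\ge0\qquad\forall\,Z\in\mathcal F_P.\tag{5}$$

In particular, $X\in T_g^{-1}(U)$.

For an optimal solution $\overline X$ of $(P)$, let $\mathcal M(\overline X):=\{y\mid(y,\overline X)\in T_l^{-1}(0,0)\}$ be its convex set of multipliers. The *extended strict constraint qualification* of [16] is

$$\mathcal A^*\Re^m+\operatorname{conv}\Big(\bigcup_{y\in\mathcal M(\overline X)}\big(\mathcal T(S(y))\cap\overline X^\perp\big)\Big)=\mathcal S^n.\tag{6}$$

Note that (6) forces $\mathcal M(\overline X)\neq\emptyset$. The *constraint nondegeneracy conditions* at an optimal solution $\bar y$ of $(D)$ and at $\overline X$ are

$$\mathcal A^*\Re^m+\operatorname{lin}\mathcal T(S(\bar y))=\mathcal S^n,\qquad \mathcal A\big(\operatorname{lin}\mathcal T(\overline X)\big)=\Re^m.\tag{7}$$

### 2.1 The error bound

**Lemma 2.1.** *If $B,X\succeq0$ and $Q\in\mathcal T(B)$, then*

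$$-\langle Q,X\rangle\le2\|Q\|\sqrt{\|B^\dagger\|\,\|X\|\,\langle B,X\rangle}.$$

*Proof.* Let $P=P_B$ and $R=I-P$. Since $Q=PQP+RQ+PQR$ and $PQP\succeq0$, the Cauchy-Schwarz inequality gives $-\langle Q,X\rangle\le2\|Q\|\|RX\|$. Since $X^2\preceq\|X\|X$ and $R\preceq\|B^\dagger\|B$, we have $\|RX\|^2=\langle R,X^2\rangle\le\|B^\dagger\|\|X\|\langle B,X\rangle$. $\square$

**Lemma 2.2.** *Let $\overline X,\overline S\succeq0$, and let $\mathcal B$ be a linear map from $\mathcal S^n$ to a Euclidean space such that $\operatorname{range}\mathcal B^*+(\mathcal T(\overline S)\cap\overline X^\perp)=\mathcal S^n$. Then there is $\kappa>0$ such that*

$$\|X-\overline X\|^2\le\kappa\big(\|\mathcal B(X-\overline X)\|^2+\|X\|\langle\overline S,X\rangle\big)\qquad\forall\,X\succeq0.\tag{8}$$

*Proof.* Let $E$ run through an orthonormal basis of $\mathcal S^n$ and the negatives of its members. For each $E$, fix a decomposition $-E=\mathcal B^*z+Q$ with $Q\in\mathcal T(\overline S)\cap\overline X^\perp$. By Lemma 2.1,

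$$\langle E,X-\overline X\rangle=-\langle z,\mathcal B(X-\overline X)\rangle-\langle Q,X\rangle\le c\Big(\|\mathcal B(X-\overline X)\|+\sqrt{\|X\|\langle\overline S,X\rangle}\Big),$$

where $c$ depends only on $\overline S$ and the finitely many pairs $(z,Q)$. This bounds the absolute value of every coordinate of $X-\overline X$. Squaring and summing gives (8). $\square$

### 2.2 Lipschitz continuity of the solution mappings

We first remove the convex hull from (6). Suppose that $\mathcal M(\overline X)\ne\emptyset$, and choose $y^\circ\in\mathcal M(\overline X)$ so that $S^\circ:=S(y^\circ)$ has maximum rank. For $y\in\mathcal M(\overline X)$, the midpoint $y'$ of $y$ and $y^\circ$ is a multiplier with $\ker S(y')=\ker S(y)\cap\ker S^\circ$. By maximality,

$$\ker S^\circ\subseteq\ker S(y)\qquad\forall\,y\in\mathcal M(\overline X).\tag{9}$$

Hence $\mathcal T(S(y))\subseteq\mathcal T(S^\circ)$ by (3), and (6) is equivalent to

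$$\mathcal A^*\Re^m+\big(\mathcal T(S^\circ)\cap\overline X^\perp\big)=\mathcal S^n.\tag{10}$$

**Proposition 2.3.** *If (6) holds at an optimal solution $\overline X$ of $(P)$, then $T_g^{-1}$ is Lipschitz continuous at the origin.*

*Proof.* Let $X\in T_g^{-1}(U)$ and $d=\|X-\overline X\|$. By (5) for $(y^\circ,\overline X)$ and the optimality of $X$,

$$\langle S^\circ,X\rangle=\langle C,\overline X-X\rangle\le\langle U,X-\overline X\rangle\le\|U\|d.$$

By (10), Lemma 2.2 applies with $\mathcal B=\mathcal A$ and $\overline S=S^\circ$. As $\mathcal A(X-\overline X)=0$, it gives

$$d\le\kappa\|X\|\|U\|\le\kappa(\|\overline X\|+d)\|U\|.$$

Thus $d\le2\kappa\|\overline X\|\|U\|$ whenever $\|U\|\le1/(2\kappa)$. The case $U=0$ shows that $T_g^{-1}(0)=\{\overline X\}$. $\square$

**Proposition 2.4.** *Let $(\bar y,\overline X)\in T_l^{-1}(0,0)$ and $\overline S=S(\bar y)$. If*

$$\mathcal A^*\Re^m+\big(\mathcal T(\overline S)\cap\overline X^\perp\big)=\mathcal S^n\quad\text{and}\quad\ker\mathcal A+\big(\mathcal T(\overline X)\cap\overline S^\perp\big)=\mathcal S^n,\tag{11}$$

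*then $T_l^{-1}$ is Lipschitz continuous at the origin. Moreover, (7) implies (11).*

*Proof.* Let $(y,X)\in T_l^{-1}(v,U)$ with $r:=\|(v,U)\|\le1$. Put $S=S(y)-U$ and $d=\|(y-\bar y,X-\overline X)\|$. Then

$$\mathcal A(X-\overline X)=-v,\qquad S-\overline S=\mathcal A^*(y-\bar y)-U.\tag{12}$$

Since $\langle X,S\rangle=\langle\overline X,\overline S\rangle=0$,

$$\langle\overline S,X\rangle+\langle\overline X,S\rangle=-\langle X-\overline X,S-\overline S\rangle=\langle v,y-\bar y\rangle+\langle U,X-\overline X\rangle\le rd.$$

Both terms on the left are nonnegative, so each is at most $rd$. Apply Lemma 2.2 first with $\mathcal B=\mathcal A$. Apply it again with the roles of $\overline X$ and $\overline S$ exchanged and with $\mathcal B$ the orthogonal projector onto $\ker\mathcal A$, for which $\mathcal B(S-\overline S)=-\mathcal B(U)$. With $\kappa$ the larger of the two constants,

$$\|X-\overline X\|^2\le\kappa(r^2+\|X\|rd),\qquad\|S-\overline S\|^2\le\kappa(r^2+\|S\|rd).$$

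By (12) and the injectivity of $\mathcal A^*$, there is a constant $c_1$ such that $\|X\|+\|S\|\le c_1(1+d)$ and $\|y-\bar y\|\le c_1(\|S-\overline S\|+r)$. Therefore

$$d^2\le c\,(r^2+rd+rd^2)$$

for some $c\ge1$ independent of $(y,X,v,U)$. If $r\le1/(2c)$, then $d^2\le2cr(r+d)$. Considering the cases $d\le r$ and $d>r$, we get $d\le4cr$. In particular, $T_l^{-1}(0,0)=\{(\bar y,\overline X)\}$.

Finally, $\overline X=P_{\overline S}\overline XP_{\overline S}$ shows that $\operatorname{lin}\mathcal T(\overline S)\subseteq\mathcal T(\overline S)\cap\overline X^\perp$, and the same holds with $\overline X$ and $\overline S$ exchanged. The second condition in (7) gives $\ker\mathcal A+\operatorname{lin}\mathcal T(\overline X)=\mathcal S^n$. Hence (7) implies (11). $\square$

## 3 The Inner Problems

Fix $X\in\mathcal S^n$ and $\sigma>0$, and let $\varphi(y):=L_\sigma(y,X)$. For $y\in\Re^m$, define

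$$X_y:=\Pi(X-\sigma S(y)),\qquad U_y:=(X-X_y)/\sigma,\qquad S_y:=S(y)-U_y.$$

Then $X_y$ and $\sigma S_y$ are the positive and negative parts of $X-\sigma S(y)$, so $0\preceq X_y\perp S_y\succeq0$. The gradient of $\frac12\|\Pi(\cdot)\|^2$ is $\Pi(\cdot)$ [15], so $\nabla\varphi(y)=b-\mathcal A(X_y)$. Together, these facts say that

$$(y,X_y)\in T_l^{-1}(\nabla\varphi(y),U_y).\tag{13}$$

For $Z\in\mathcal F_P$ we have $b^{\mathrm T}y=\langle Z,C+S_y+U_y\rangle$. Substituting this into (1) gives

$$\varphi(y)=\langle C,Z\rangle+\langle Z,S_y\rangle+\frac1{2\sigma}\big(\|Z-X_y\|^2-\|Z-X\|^2\big)\qquad\forall\,Z\in\mathcal F_P.\tag{14}$$

The next lemma is Rockafellar's link between (2) and the proximal point method [13], in the form needed here.

**Lemma 3.1.** *Under Assumption 1, $\varphi$ has a minimizer $\hat y$. Put $\widehat X=X_{\hat y}$ and $\widehat U=U_{\hat y}$. Then $(\hat y,\widehat X)\in T_l^{-1}(0,\widehat U)$ and $\widehat X\in T_g^{-1}(\widehat U)$. For every $y\in\Re^m$ and every optimal solution $\overline X$ of $(P)$,*

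$$\min\varphi=\langle C,\widehat X\rangle-\frac{1}{2\sigma}\|X-\widehat X\|^2,\qquad\|X_y-\widehat X\|^2\le2\sigma\big(\varphi(y)-\min\varphi\big),\tag{15}$$

$$\|\widehat X-\overline X\|^2+\|X-\widehat X\|^2\le\|X-\overline X\|^2.\tag{16}$$

*Proof.* By (14) with $Z=Z_0$, both $X_y$ and $S_y$ are bounded on each sublevel set of $\varphi$. So is $\mathcal A^*y=C+S_y+U_y$, and hence so is $y$. Thus $\hat y$ exists, and the two inclusions follow from (13) and (5).

Now take $Z=\widehat X$ in (14). The choice $y=\hat y$ gives the equality in (15). For general $y$, the bound $\langle\widehat X,S_y\rangle\ge0$ gives the inequality.

Finally, (5) yields $\langle\widehat U,\widehat X-\overline X\rangle\ge\langle C,\overline X-\widehat X\rangle\ge0$. Thus $\langle X-\widehat X,\widehat X-\overline X\rangle\ge0$, which is (16). $\square$

## 4 Convergence of the Augmented Lagrangian Method

Write $\varphi_k:=L_{\sigma_k}(\cdot,X^k)$. The stopping criteria of [13, 16] are

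$(A)\quad\varphi_k(y^{k+1})-\inf\varphi_k\le\epsilon_k^2/(2\sigma_k),\qquad\epsilon_k\ge0,\ \ \sum_k\epsilon_k<\infty;$

$(B)\quad\varphi_k(y^{k+1})-\inf\varphi_k\le\delta_k^2\|X^{k+1}-X^k\|^2/(2\sigma_k),\qquad\delta_k\ge0,\ \ \sum_k\delta_k<\infty;$

$(B')\quad\|\nabla\varphi_k(y^{k+1})\|\le\delta_k'\|X^{k+1}-X^k\|/\sigma_k,\qquad0\le\delta_k'\to0.$

The inner solver enters the analysis only through these criteria. The following theorem therefore covers the Newton-CG augmented Lagrangian algorithm [16, Algorithm 3].

**Theorem 4.1.** (cf. [16, Theorem 4.2]) *Suppose that Assumption 1 holds and that (6) holds at an optimal solution $\overline X$ of $(P)$. Let $\{(y^k,X^k)\}$ be generated by (2) under criteria $(A)$ and $(B)$, where $\{\sigma_k\}$ is positive and nondecreasing with limit $\sigma_\infty\le\infty$.*

*(i) The solution $\overline X$ is unique, $\max(P)=\min(D)$, and $\{X^k\}$ is bounded and converges to $\overline X$. The mapping $T_g^{-1}$ is Lipschitz continuous at the origin, and for any modulus $a_g$ and all sufficiently large $k$,*

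$$\|X^{k+1}-\overline X\|\le\theta_k\|X^k-\overline X\|,\qquad\theta_k=\frac{a_g(a_g^2+\sigma_k^2)^{-1/2}+\delta_k}{1-\delta_k}\ \to\ a_g(a_g^2+\sigma_\infty^2)^{-1/2}<1.$$

*(ii) The sequence $\{y^k\}$ is asymptotically minimizing for $(D)$, that is, $\operatorname{dist}(S(y^k),\mathcal S^n_+)\to0$ and $b^{\mathrm T}y^k\to\min(D)$. It is bounded, and its accumulation points solve $(D)$.*

*(iii) Suppose also that $(B')$ is used and that (7) holds at $\overline X$ and an optimal solution $\bar y$ of $(D)$. Then $\bar y$ is the only solution of $(D)$, and $y^k\to\bar y$. The mapping $T_l^{-1}$ is Lipschitz continuous at the origin, and for any modulus $a_l$ and all sufficiently large $k$,*

$$\|y^{k+1}-\bar y\|\le\theta_k'\|X^{k+1}-X^k\|,\qquad\theta_k'=a_l(1+\delta_k')/\sigma_k\ \to\ a_l/\sigma_\infty.$$

*Proof.* (i) Proposition 2.3 gives the uniqueness of $\overline X$ and the existence of $a_g$. For $y$ feasible in $(D)$, the gap $b^{\mathrm T}y-\langle C,\overline X\rangle=\langle S(y),\overline X\rangle$ is nonnegative, and it vanishes exactly on the nonempty set $\mathcal M(\overline X)$. Hence $\max(P)=\min(D)$, and $\mathcal M(\overline X)$ is the solution set of $(D)$.

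Let $\widehat X^k$ be given by Lemma 3.1 for $(X,\sigma)=(X^k,\sigma_k)$, and put

$$e_k=\|X^k-\overline X\|,\qquad\hat e_k=\|\widehat X^k-\overline X\|,\qquad s_k=\|X^k-\widehat X^k\|.$$

By (15), (16), $(A)$, and $(B)$,

$$\|X^{k+1}-\widehat X^k\|\le\min\{\epsilon_k,\ \delta_k\|X^{k+1}-X^k\|\},\qquad\hat e_k^2+s_k^2\le e_k^2.\tag{17}$$

Thus $e_{k+1}-\epsilon_k\le\hat e_k\le e_k$, so $e_k+\sum_{j\ge k}\epsilon_j$ is nonincreasing. It follows that $e_k$ and $\hat e_k$ have a common finite limit, and then $s_k\to0$ by (17).

Since $\widehat X^k\in T_g^{-1}((X^k-\widehat X^k)/\sigma_k)$ and $\sigma_k\ge\sigma_0$, we have $\sigma_k\hat e_k\le a_gs_k$ for large $k$. The common limit is therefore zero, that is, $X^k\to\overline X$. Moreover, for large $k$, (17) gives

$$(a_g^2+\sigma_k^2)\hat e_k^2\le a_g^2(\hat e_k^2+s_k^2)\le a_g^2e_k^2,\qquad e_{k+1}\le\hat e_k+\delta_k(e_{k+1}+e_k).$$

Once $\delta_k<1$, these combine to give $e_{k+1}\le\theta_ke_k$.

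(ii) Put $U^k=(X^k-X^{k+1})/\sigma_k$ and $S^k=S(y^{k+1})-U^k\succeq0$. By (i), $U^k\to0$, so $\operatorname{dist}(S(y^{k+1}),\mathcal S^n_+)\to0$. By (15) and $(A)$, $\varphi_k(y^{k+1})\to\langle C,\overline X\rangle$. Hence

$$b^{\mathrm T}y^{k+1}=\varphi_k(y^{k+1})-\frac{\|X^{k+1}\|^2-\|X^k\|^2}{2\sigma_k}\ \to\ \langle C,\overline X\rangle=\min(D).$$

Consequently $\langle Z_0,S^k\rangle=b^{\mathrm T}y^{k+1}-\langle Z_0,C+U^k\rangle$ is bounded, and so are $\{S^k\}$ and $\{y^k\}$. Every accumulation point of $\{y^k\}$ is feasible for $(D)$ and has objective value $\min(D)$.

(iii) Since $\bar y\in\mathcal M(\overline X)$, Proposition 2.4 gives the uniqueness of $\bar y$ and the existence of $a_l$. By (13), $(y^{k+1},X^{k+1})\in T_l^{-1}(w^k)$ with $w^k=(\nabla\varphi_k(y^{k+1}),U^k)$. By $(B')$,

$$\|w^k\|\le(1+\delta_k')\|X^{k+1}-X^k\|/\sigma_k\to0.$$

Thus $\|y^{k+1}-\bar y\|\le a_l\|w^k\|$ for large $k$, which proves the estimate and shows that $y^k\to\bar y$. $\square$

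**Remark 1.** Theorem 4.1 contains every conclusion of [16, Theorem 4.2], with the same constants. The Slater condition for $(D)$, which is assumed there, was not used. Part (iii) used (7) only through the weaker conditions (11), in agreement with the results of [5, 9].

## 5 Necessity of the Constraint Qualification

The two tools above, Lemmas 2.1 and 3.1, also give the converse of Proposition 2.3. Let $\overline X$ be any optimal solution of $(P)$. Taking $X=\overline X$ in (16) gives $\widehat X=\overline X$ and $\widehat U=0$. Thus $\mathcal M(\overline X)\neq\emptyset$, and $y^\circ$ and $S^\circ$ are defined as in Section 2.2. Let

$$\begin{aligned}\mathcal C&:=\{H\in\mathcal T(\overline X)\mid\mathcal A(H)=0,\ \langle C,H\rangle=0\},\\ \mathcal K&:=\{H\in\mathcal T(\overline X)\mid\mathcal A(H)=0,\ S^\circ H=0\}.\end{aligned}$$

Here $\mathcal C$ is the critical cone of $(P)$ at $\overline X$, and $\mathcal K\subseteq\mathcal C$ because $C=\mathcal A^*y^\circ-S^\circ$. Every $H\in\mathcal C$ satisfies $\langle S(y),H\rangle=0$ for all $y\in\Re^m$.

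The equivalence of (i)–(iii) below is [16, Proposition 2.1], whose proof also contains the separation step that we use. Condition (iv) is an SDP analogue of the criterion of Fadili, Nghia, and Phan [8, Theorem 5.2] for nuclear norm minimization.

**Proposition 5.1.** *Suppose that Assumption 1 holds and that $\overline X$ is an optimal solution of $(P)$. The following are equivalent.*

*(i) $T_g^{-1}$ is Lipschitz continuous at the origin.*

*(ii) The second order sufficient condition holds:*

$$\sup_{y\in\mathcal M(\overline X)}2\langle S(y),H\overline X^\dagger H\rangle>0\qquad\forall\,H\in\mathcal C\setminus\{0\}.$$

*(iii) The extended strict constraint qualification (6) holds.*

*(iv) $\mathcal K=\{0\}$.*

*Proof.* "(iii) $\Rightarrow$ (i)". This is Proposition 2.3.

"(i) $\Rightarrow$ (iv)". Let $H\in\mathcal K$. For $j=1,2,\ldots$, Lemma 3.1 with $X=\overline X+H$ and $\sigma=j$ provides

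$$(y_j,X_j)\in T_l^{-1}(0,U_j),\qquad jU_j=H+\overline X-X_j.$$

By (16), $\|U_j\|\le\|H\|/j$. Thus (i) gives $\|X_j-\overline X\|=O(1/j)$, and so $jU_j\to H$. Put $S_j=S(y_j)-U_j\succeq0$. By (5) with $Z=\overline X$ and the optimality of $\overline X$,

$$\langle\overline X,S_j\rangle\le\langle U_j,X_j-\overline X\rangle=O(1/j^2).$$

By (5) with $Z=Z_0$, the sequences $\{S_j\}$ and $\{y_j\}$ are bounded. Every accumulation point of $\{y_j\}$ lies in $\mathcal M(\overline X)$, so (9) shows that $PS_jP\to0$, where $P=P_{S^\circ}$. Since $H=PHP$ and $\overline X=P\overline XP$, Lemma 2.1 with $B=\overline X$ and $Q=H$ yields

$$\langle H,jU_j\rangle=-j\langle H,PS_jP\rangle\le2\|H\|\sqrt{\|\overline X^\dagger\|\,\|PS_jP\|\,j^2\langle\overline X,S_j\rangle}\ \to\ 0.$$

The left side tends to $\|H\|^2$, so $H=0$.

"(iv) $\Rightarrow$ (iii)". Suppose that (6) fails. Then the convex cone on the left of (10) is not all of $\mathcal S^n$, and by separation some $H\ne0$ has a nonnegative inner product with each of its elements. Hence $\mathcal A(H)=0$, and $\langle H,Q\rangle\ge0$ for all $Q\in\mathcal T(S^\circ)\cap\overline X^\perp$.

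The choices $Q=uu^{\mathrm T}$ with $u\in\ker\overline X$ show that $H\in\mathcal T(\overline X)$. The choice $Q=-(S^\circ H+HS^\circ)$ gives $\|(S^\circ)^{1/2}H\|^2\le0$. Thus $0\ne H\in\mathcal K$.

"(ii) $\Leftrightarrow$ (iv)". Let $H\in\mathcal C$, $y\in\mathcal M(\overline X)$, $S=S(y)$, and $N=P_{\overline X}$. Then $S=NSN$, $NHN\succeq0$, and $\langle S,NHN\rangle=\langle S,H\rangle=0$. It follows that $SHN=0$, that is, $SH$ vanishes on $\ker\overline X$. The number

$$\langle S,H\overline X^\dagger H\rangle=\|S^{1/2}H(\overline X^\dagger)^{1/2}\|^2$$

is zero exactly when $SH$ also vanishes on the range of $\overline X$, and hence exactly when $SH=0$. By (9), this holds for all $y\in\mathcal M(\overline X)$ if and only if $S^\circ H=0$. The supremum in (ii) is therefore zero on $\mathcal K$ and positive on $\mathcal C\setminus\mathcal K$. $\square$

## 6 Conclusion

We have proved the convergence theorem of Zhao, Sun, and Toh, under hypotheses no stronger than theirs, from the error bound (8) and the identity (14). The bound (8) applies equally to the primal matrix and to the dual slack, which is why it replaces both of the perturbation theorems used in the original proof. Their separate convergence analysis of the inner Newton-CG iteration is not needed for this theorem and has not been revisited here.
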